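# How thin can a patch be? Sharp bounds for interface coarse spaces in a planar discontinuous Galerkin Schwarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a two-level additive Schwarz method loses when the interface values of its coarse functions are chosen from the coefficient near the interfaces only. The setting is the $P_1$ symmetric interior penalty discretization in two dimensions, with nonoverlapping square subdomains of side $H$, a uniform mesh of size $h$, and contrast at most $\eta$. Suppose that $M$ functions per interface are chosen from the coefficient within distance $\delta\in[h,H/8]$ of the interfaces, where $M$ lies between a fixed constant and a fixed fraction of $H/h$. For every such method there is a coefficient for which its condition number exceeds that of the best coarse space of one sixteenth the size by a factor of order at least
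$$1+\frac{\eta}{(1+M\delta/H)^2}.$$
One eigenvalue problem per interface achieves this factor for all coefficients. For patches one element thick, the best factor is therefore of order $\eta$. For the thin patch method of Eikeland, Marcinkowski and Rahman, we show that the worst factor, over all admissible $H/h$ and $M$, is of order $\eta^{5/2}$.

## 1. Introduction

We study the additive Schwarz preconditioner of Eikeland, Marcinkowski and Rahman [5] for the symmetric interior penalty Galerkin (SIPG) discretization of a heterogeneous diffusion problem. Its coarse space comes from eigenvalue problems on thin patches around the subdomain interfaces. Its condition number is $O(1+1/\lambda)$, where $\lambda$ is the smallest eigenvalue left out. The setup is cheap because the eigenvalue problems do not see the interior of the subdomains. We ask what this costs, and how much can be recovered by a better eigenvalue problem or a wider patch.

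Spectral coarse spaces with contrast-independent bounds were developed in [6, 4, 12], among others. The method of [5] extends the interface eigenvalue problems of Gander, Loneland and Rahman [7]. Between a single layer and a whole subdomain lie the economic, or slab, variants [10, 9] and the ring eigenvalue problems of Alber, Bastian, Hauck and Scheichl [1]. Examples show that such variants can select unnecessary functions, because they cannot tell which channels are connected outside the slab, cf. [9, 1]. Their analyses give bounds in terms of a threshold or, in [1], a priori decay rates. To our knowledge, no sharp comparison with the best coarse space for the same coefficient has been available.

For lower bounds, Brenner [2] showed that the classical small overlap estimate is sharp. Closest to our question is the work of Ye [15]. He proves that multiscale finite element spaces of bounded local dimension and support, built from local coefficient information, cannot converge uniformly over rough coefficients. Like Ye, we use coefficients that agree wherever the method can see them. His bound concerns approximation error at fixed parameters, while ours concerns condition numbers and has the exact order in contrast, width and dimension. The spectral description of optimal coarse spaces that we use is standard, cf. [14].

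The present work gives three results for square subdomains and uniform meshes in the plane, in the parameter range (3.1) and for $h\le\delta\le H/8$.

- Every method of the kind in Definition 3.1 loses, for some coefficient, a factor of order $1+\eta/(1+M\delta/H)^2$ against the best coarse space of one sixteenth the size.
- An explicit method never loses more. A loss independent of the contrast is thus possible exactly when $M\delta\gtrsim\sqrt\eta\,H$.
- The estimate of [5] improves to $\min\{1/\lambda,\eta/\sqrt\lambda\}$, and this is attained. On sufficiently fine meshes that method loses $\eta^{5/2}$, which is more than is lost with piecewise constant interface data.

The main tool for the second result is a comparison of Dirichlet and Neumann Schur complements on a patch. Its proof averages energy forms on a fixed finite-dimensional space over nested layers. That idea comes from Li and Wang [11], and Hauck, Ma and Peterseim [8] used it to bound Kolmogorov widths with $\eta^{-1/2}$ in the exponent. We need the range of dimensions in which such exponential decay has not begun. There we combine the averaging with Green's identity for two extensions of the same data.

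Section 2 gives the discrete problem, and Section 3 the methods and theorems. The upper bounds are proved in Section 4. The examples giving the lower bounds are in Section 5.

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on the penalty parameter, and $x\asymp y$ if $x\lesssim y\lesssim x$. For a bilinear form $q$, we write $q(u)=q(u,u)$.

## 2. Discrete problem

Let $\Omega$ be a square, divided into at least $2\times2$ square subdomains $\Omega_k$ of side $H$. A *crosspoint* is a point where four subdomains meet. Each subdomain consists of $n\times n$ square *cells* of side $h$, where $n$ is a power of two. Each cell is cut into two triangles by a diagonal. In a cell touching a crosspoint, the diagonal passes through that point, which makes the patches of [5] disjoint. By scaling, we take $h=1$ and $H=n$.

Let $\mathcal A_\eta$ be the set of coefficients $\alpha$ that are constant on each triangle and satisfy $1\le\alpha\le\eta$. Let $V^h$ be the space of discontinuous piecewise linear functions. On an edge $e$ between triangles $\tau_\pm$ with outer normals $\mathbf n_\pm$, put
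$$[u]=u_+\mathbf n_++u_-\mathbf n_-,\qquad \{\alpha\nabla u\}=\frac{\alpha_+\alpha_-}{\alpha_++\alpha_-}(\nabla u_++\nabla u_-),\qquad S_e=\frac1{|e|}\,\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-}.$$
On $\partial\Omega$, put $[u]=u\mathbf n$, $\{\alpha\nabla u\}=\alpha\nabla u$ and $S_e=\alpha/|e|$. The SIPG form for the homogeneous Dirichlet problem is
$$a(u,v)=\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v-\sum_e\int_e\big(\{\alpha\nabla u\}\cdot[v]+\{\alpha\nabla v\}\cdot[u]\big)+\gamma\sum_eS_e\int_e[u]\cdot[v].$$

For a union $\omega$ of triangles, let
$$a_\omega(u,v)=\sum_{\tau\subset\omega}\int_\tau\alpha\nabla u\cdot\nabla v+\sum_eS_e\int_e[u]\cdot[v].$$
Here the second sum runs over the edges between two triangles of $\omega$, and over the edges of triangles of $\omega$ that lie on $\partial\Omega$. These forms increase with $\alpha$. We set $\hat a=a_\Omega$ and fix $\gamma$ so large that
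$$a(u)\asymp\hat a(u)\qquad\forall u\in V^h,\tag{2.1}$$
uniformly in the mesh size and in $\alpha$, cf. [3, Lemma 2.3] and [5, Lemma 1].

## 3. Additive Schwarz method

An *interface* $E$ is the common side of two subdomains. There are $N$ interfaces, and $\Gamma$ is their union. When working on one interface, we use coordinates in which $E=(0,n)\times\{0\}$. For an integer $j\ge1$, let
$$\omega_E^j=\Omega\cap\big((-j,n+j)\times(-j,j)\big),\qquad \Gamma^j=\bigcup_E\omega_E^j.$$

Let $\operatorname{tr}_Eu=(u_+,u_-)$ be the two-sided trace on $E$, and let $W_E$ be the space of such traces. No triangle has two edges on $\Gamma$, so the full trace $\operatorname{tr}$ maps $V^h$ onto $W=\bigoplus_EW_E$. Define
$$s_E(g)=\sum_{e\subset E}S_e\int_e(g_+^2+g_-^2),\qquad s=\sum_Es_E,$$
and write $s(u)$ for $s(\operatorname{tr}u)$.

Throughout, $m$ and $M$ are powers of two, and
$$32\le m\le M,\qquad \ell:=n/M\ge\ell_0,\qquad \beta:=M/m.\tag{3.1}$$
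The absolute constant $\ell_0\ge32$ is fixed in Section 5.2. A method will use $M$ functions per interface, and the space it is compared with will use $m$.

### 3.1. Local spaces

As in [5], $V_k$ consists of the functions in $V^h$ that vanish outside $\Omega_k$. Every $z\in V^h$ splits uniquely into $z_k\in V_k$, and
$$\sum_k\hat a(z_k)=\sum_ka_{\Omega_k}(z)+s(z)\asymp\hat a(z)+s(z).\tag{3.2}$$
The equivalence holds because the jump terms on $\Gamma$ sum to at most $2s(z)$.

### 3.2. Coarse spaces

In a discontinuous Galerkin method, interface data can be imposed strongly or weakly. The *weak extension* $\mathcal Hg$ of $g\in W$ is the minimizer in $V^h$ of
$$\sum_ka_{\Omega_k}(v)+s(\operatorname{tr}v-g).$$
It is computed by independent subdomain solves.

**Definition 3.1.** A *$\delta$-local method of size $M$* assigns to each $\alpha\in\mathcal A_\eta$ subspaces $W_0\subset W$ and $V_0\subset V^h$ such that

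1. $\dim W_0\le MN$, and $W_0$ depends only on the restriction of $\alpha$ to $\Gamma^\delta$;
2. each $v\in V_0$ satisfies $\operatorname{tr}v=g$ or $v=\mathcal Hg$ for some $g\in W_0$.

The rule selecting $W_0$ is arbitrary and may couple all interfaces. The extension into the subdomains may use the whole coefficient. We consider three examples.

**The thin patch method of [5].** The patch $P_E$ consists of the triangles with a vertex on $\overline E$ other than a crosspoint. It is thus the two rows of cells along $E$, less two triangles at each crosspoint. Put
$$a_E=a_{P_E},\qquad b_E(u,v)=\int_{P_E}\alpha uv.$$
Let $V_E^\circ$ consist of the functions on $P_E$ that vanish at the crosspoints. The multiscale space $V_E^{ms}$ consists of the functions on $P_E$ that are $a_E$-orthogonal to $V_E^\circ$. Its dimension is at most four.

Let $(\lambda_j^E,\psi_j^E)$ be the eigenpairs of $a_E$ relative to $b_E$ on $V_E^\circ$, in increasing order, and put
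$$X_E=V_E^{ms}+\operatorname{span}\{\psi_j^E:j\le M_E\}.$$
The space $V_0^{\rm thin}$ consists of the functions that lie in $X_E$ on each patch and have least $a$-energy given their values on the patches. Either $M_E=M$ for all $E$, or the $MN$ smallest eigenvalues of all patches are retained, which corresponds to a common threshold. In both cases $\lambda$ denotes the smallest eigenvalue not retained. The method is $1$-local of size $M+4$.

**The wide patch method.** Let $\underline\alpha=\alpha$ on $\Gamma^\delta$ and $\underline\alpha=1$ elsewhere, and let $r=\max\{\delta,\ell\}$. For $g\in W_E$, define
$$\mathcal N_E(g)=\min\{a_{\omega_E^r}(u):\operatorname{tr}_Eu=g\},$$
where the energy is computed with $\underline\alpha$. Solve the eigenvalue problem of $\mathcal N_E$ relative to $s_E$ on each interface. This is a two-sided patch version of the Dirichlet-to-Neumann problem of [4]. Let $W_0$ be spanned by the eigenfunctions of the $MN$ smallest eigenvalues of all interfaces, and set $V_0^{\rm wide}=\mathcal HW_0$. The method is $\delta$-local of size $M$, and each basis function is supported in two subdomains.

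**The piecewise constant method.** Here $V_0^{\rm pc}=\mathcal HW_0$, where $W_0$ consists of the data that are equal on both sides and constant on each of $M$ equal segments of every interface.

### 3.3. Preconditioned system

Let $T_k$ be the $a$-orthogonal projection onto $V_k$, and let $T=T_0+\sum_{k\ge1}T_k$. Denote the condition number of $T$ by $\kappa(V_0)$. For a given coefficient, the best value attainable with $m$ functions per interface on average is
$$\kappa^*(m)=\inf\{\kappa(V_0):V_0\subset V^h,\ \dim V_0\le mN\}.$$
The competing spaces may use the whole coefficient and have arbitrary support. The *loss* of a method is
$$\mathcal R_\beta=\sup_{\alpha\in\mathcal A_\eta}\frac{\kappa(V_0)}{\kappa^*(M/\beta)},$$
with numerator and denominator evaluated at the same $\alpha$.

### 3.4. Condition number

In the first two theorems, $\delta$ is an integer with $1\le\delta\le n/8$, and
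$$\rho=1+\frac{\eta}{(1+\delta/\ell)^2}=1+\frac{\eta}{(1+M\delta/H)^2}.$$

**Theorem 3.2.** *Assume (3.1). For every $\delta$-local method of size $M$ there is a coefficient with values in $\{1,\eta\}$ for which*
$$\kappa(V_0)\gtrsim\frac{\eta\ell^2}{\delta+\ell},\qquad \kappa^*(m)\lesssim\delta+\beta\ell.\tag{3.3}$$
*Moreover, every such method has $\mathcal R_\beta\gtrsim\rho/\beta$.*

**Theorem 3.3.** *Assume (3.1) with $\beta=16$. For every $\alpha\in\mathcal A_\eta$,*
$$\kappa(V_0^{\rm wide})\lesssim\rho\,\kappa^*(M/16).$$
*Hence the least loss $\mathcal R_{16}$ of a $\delta$-local method of size $M$ is of order $\rho$.*

**Theorem 3.4.** *Assume (3.1), and let $\ell_*=\min\{\ell^2,\sqrt\eta\,\ell\}$.*

*(a) For every $\alpha\in\mathcal A_\eta$,*
$$\kappa(V_0^{\rm thin})\lesssim\min\Big\{\frac1\lambda,\frac\eta{\sqrt\lambda}\Big\}\lesssim\eta\ell_*,\qquad \kappa(V_0^{\rm pc})\lesssim\eta\ell,\qquad \kappa^*(m)\gtrsim1+\frac{\beta\ell}\eta.$$

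*(b) There is an absolute constant $C_0$ with the following property. If $M\ge C_0\beta^2\ell_*\log(2\eta)$, then some $\alpha\in\mathcal A_\eta$ satisfies*
$$\lambda\asymp\frac1{\eta\ell^2},\qquad \kappa(V_0^{\rm thin})\asymp\eta\ell_*,\qquad \kappa^*(m)\asymp1+\frac{\beta\ell}\eta.$$

*In particular, the thin patch method has $\mathcal R_\beta\lesssim\eta^{5/2}/\beta$. It has $\mathcal R_\beta\asymp\eta^{5/2}/\beta$ if $\ell\ge\eta$ and $M$ is as in (b).*

For $\beta=16$, $\ell\ge\eta$ and $M$ as in (b), the losses compare as follows.

| Method | Loss |
|---|---|
| Thin patch method of [5] | $\asymp\eta^{5/2}$ |
| Piecewise constant method | $\lesssim\eta^2$ |
| Best method that sees one layer of cells | $\asymp\eta$ |

**Remark 3.5.** The first two theorems also give the cost in dimension, within the range (3.1). If $M\ge\max\{16m,\sqrt\eta H/\delta\}$, then $\kappa(V_0^{\rm wide})\lesssim\kappa^*(m)$. Conversely, if $m\ge H/\delta$, then (3.3) gives a loss of at least order $\eta H^2/(M\delta)^2$, however large $\beta$ is. Thus $M\gtrsim\sqrt\eta H/\delta$ is then necessary for a bounded loss.

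**Remark 3.6.** For $\ell\le\sqrt\eta$, part (b) gives $\kappa(V_0^{\rm thin})\asymp1/\lambda$. The bound of [5] therefore cannot be replaced by a contrast-independent bound $o(1/\lambda)$. By part (a), it is never sharp when $\lambda\ll\eta^{-2}$. Our example for the exponent $5/2$ needs $H/h\gtrsim\eta^{5/2}\log(2\eta)$. It limits what can be proved about the method and does not describe typical computations.

## 4. Proofs of Theorems 3.3 and 3.4(a)

We begin with three standard tools. The first expresses the condition number through $s$.

**Lemma 4.1.**

*(i) For every subspace $V_0\subset V^h$,*
$$\kappa(V_0)\asymp1+\max_{u\ne0}\min_{v\in V_0}\frac{\hat a(u-v)+s(u-v)}{\hat a(u)}.$$

*(ii) If $\min_{g\in W_0}s(\operatorname{tr}u-g)\le K\hat a(u)$ for all $u$, then $\kappa(\mathcal HW_0)\lesssim1+K$.*

*(iii) If $s\le K\hat a$ on a subspace of codimension at most $mN$, then $\kappa^*(m)\lesssim1+K$.*

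*(iv) If $s\ge K\hat a$ on a subspace of dimension greater than $mN$, then $\kappa^*(m)\gtrsim K$.*

*Proof.* A checkerboard coloring gives $1\le\lambda_{\max}(T)\le3$. By the additive Schwarz identity [13, Chapter 2],
$$\lambda_{\min}(T)^{-1}=\max_{u\ne0}\min_{v\in V_0}\frac{a(v)+\sum_ka((u-v)_k)}{a(u)}.$$
Now (2.1), (3.2) and the triangle inequality give (i).

For (ii), take the minimizing $g$ and let $v=\mathcal Hg$. Comparing $v$ with $u$ in the definition of $\mathcal H$ gives
$$\sum_ka_{\Omega_k}(v)+s(\operatorname{tr}v-g)\le(1+K)\hat a(u).$$
Apply (3.2) to $u-v$, and then (i).

For (iii), let $V_0$ be the $\hat a$-orthogonal complement of the subspace, and let $v$ be the projection of $u$ onto $V_0$.

For (iv), given $V_0$ of dimension at most $mN$, the subspace contains some $u\ne0$ that is $s$-orthogonal to $V_0$. Then $s(u-v)\ge s(u)\ge K\hat a(u)$ for all $v\in V_0$. ∎

Since $S_e\lesssim\min\{\alpha_+,\alpha_-\}$, equivalence of norms on each triangle gives the inverse inequalities
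$$a_\omega(u)\lesssim\int_\omega\alpha u^2,\qquad s(u)\lesssim\int_\Omega\alpha u^2.\tag{4.1}$$

**Lemma 4.2.** *Let $\omega$ be a union of $j$ triangles, connected through edges, on which $\alpha\ge\alpha_0$. Then*
$$\alpha_0(\operatorname{osc}_\omega u)^2\lesssim j\,a_\omega(u),$$
*where $\operatorname{osc}=\sup-\inf$. If one of the triangles has an edge on $\partial\Omega$, the same holds with $\sup_\omega|u|$ in place of the oscillation.*

*Proof.* Join two points by a chain of distinct triangles. The change of $u$ within a triangle is $\lesssim\|\nabla u\|_{L^2(\tau)}$. Its jump at the midpoint of an edge is $\lesssim\|[u]\|_{L^2(e)}$. Sum along the chain and use the Cauchy–Schwarz inequality. For the second claim, end the chain at the boundary edge. ∎

**Lemma 4.3.** *Let $B$ be a square of $t\times t$ cells on which $\alpha\ge\alpha_0$, and let $\bar u_B$ be the mean of $u$ on $B$. Summing over the cells $Q$ of any one row of $B$,*
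$$\alpha_0\sum_Q\sup_Q|u-\bar u_B|^2\lesssim t\,a_B(u).$$
*If the rows end on $\partial\Omega$, then $\bar u_B$ may be replaced by $0$.*

*Proof.* Let $o_i$ and $o_j'$ be the oscillations of $u$ on column $i$ and on row $j$. Every row meets every column. Hence, for $Q$ in column $i$,
$$\sup_Q|u-\bar u_B|^2\le2o_i^2+\frac2t\sum_j(o_j')^2.$$
Sum over $i$ and apply Lemma 4.2 to each row and column. For the last claim, use the supremum of $|u|$ on row $j$ in place of $o_j'$. ∎

The next lemma is the main step. Fix an interface $E$ and an integer $r$ with $8\le r\le n/8$, and write $\omega^j=\omega_E^j$. For $g\in W_E$, let
$$\begin{aligned}\mathcal N^\alpha(g)&=\min\{a_{\omega^r}(u):\operatorname{tr}_Eu=g\},\\ \mathcal D^\alpha(g)&=\min\{\hat a(u):\operatorname{tr}_Eu=g,\ u=0\text{ outside }\omega^{r-1}\}.\end{aligned}$$
The functions in the second minimum satisfy $\hat a(u)=a_{\omega^r}(u)$, and $\mathcal D^\alpha$ is positive definite.

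**Lemma 4.4.** *For every $\alpha\in\mathcal A_\eta$ there is a subspace of $W_E$ of codimension at most $4m$ on which*
$$\mathcal D^\alpha\lesssim\Big(1+\frac{\eta n^2}{m^2r^2}\Big)\mathcal N^\alpha.$$

*Proof.* We drop the superscript $\alpha$. Suppose that $K\ge2$ and that $\mathcal D\ge K\mathcal N$ on a space $X$ of dimension $4m+1$. We show that
$$K\lesssim\eta n^2/(mr)^2.\tag{4.2}$$
The lemma then follows by diagonalizing $\mathcal N$ relative to $\mathcal D$.

For $g\in X$, let $u$ and $v$ be the minimizers for $\mathcal N(g)$ and $\mathcal D(g)$. They are unique on $\omega^r$ and depend linearly on $g$.

*Choice of a layer.* Let $J=\lfloor(r-1)/2\rfloor\ge r/4$. The rings $R_j=\omega^{2j+1}\setminus\omega^{2j-1}$, $1\le j\le J$, are disjoint. Hence the quadratic forms
$$q_j(g)=K\,a_{R_j}(u)+a_{R_j}(v)$$
satisfy $\sum_jq_j\le K\mathcal N+\mathcal D\le2\mathcal D$ on $X$. For some $j$, the eigenvalues of $q_j$ relative to $\mathcal D$ on $X$ therefore have mean at most $2/J$. Fewer than half of them exceed $4/J$. So there is a subspace $Y\subset X$ with
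$$\dim Y>2m,\qquad q_j\le\frac4J\,\mathcal D\quad\text{on }Y.\tag{4.3}$$

*Choice of $g$.* Let $\Sigma=\Omega\cap\partial\omega^{2j}$. The layer $\omega^{2j}\setminus\omega^{2j-1}$ just inside $\Sigma$ is a chain of at most $2n+8r\le3n$ cells, each sharing a side with the next. Cut it into at most $m$ chains of at most $4n/m$ cells. By (4.3), there is a nonzero $g\in Y$ for which both $u$ and $v$ have mean zero on each of these chains.

Denote the traces on $\Sigma$ from inside and outside by the subscripts "in" and "out". Lemma 4.2 on each chain, together with $S_e\le\eta$, gives
$$\sum_{e\subset\Sigma}S_e\int_ez_{\rm in}^2\lesssim\eta\,\frac{n^2}{m^2}\,a_{R_j}(z),\qquad z=u,\ v.\tag{4.4}$$

*Green's identity.* Let $\chi$ be the indicator function of $\omega^{2j}$. The functions $\chi u$ and $\chi v$ belong to $V^h$, have trace $g$ on $E$, and vanish outside $\omega^{r-1}$. The optimality conditions for $v$ and $u$ give
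$$a_{\omega^r}(v,\chi u)=\mathcal D(g),\qquad a_{\omega^r}(u,\chi v)=\mathcal N(g).$$
On subtracting, all terms cancel except those on $\Sigma$:
$$\mathcal D(g)-\mathcal N(g)=\sum_{e\subset\Sigma}S_e\int_e\big((v_{\rm in}-v_{\rm out})u_{\rm in}-(u_{\rm in}-u_{\rm out})v_{\rm in}\big).$$
The jumps across $\Sigma$ are among the terms of $a_{R_j}$. Using $K\ge2$, the Cauchy–Schwarz inequality, (4.4) and (4.3), we obtain
$$\tfrac12\mathcal D(g)\lesssim\sqrt\eta\,\frac nm\sqrt{a_{R_j}(u)\,a_{R_j}(v)}\le\sqrt{\frac\eta K}\,\frac nm\,q_j(g)\lesssim\sqrt{\frac\eta K}\,\frac n{mr}\,\mathcal D(g).$$
This proves (4.2). ∎

*Proof of Theorem 3.3.* Let $\mu$ be the smallest eigenvalue not retained. It is positive, since each $\mathcal N_E$ has a kernel of dimension at most one. At most four of the sets $\omega_E^r$ overlap, and $\underline\alpha\le\alpha$. Hence
$$\min_{g\in W_0}s(\operatorname{tr}u-g)\le\frac1\mu\sum_E\mathcal N_E(\operatorname{tr}_Eu)\le\frac4\mu\,\hat a(u).$$
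By Lemma 4.1(ii), $\kappa(V_0^{\rm wide})\lesssim1+1/\mu$. Since $\kappa^*(m)\ge1$, it remains to show that $\kappa^*(m)\gtrsim1/(\rho\mu)$.

On each interface, $\mathcal D^\alpha\lesssim\rho\,\mathcal N_E$ on a subspace of codimension at most $4m$. If $\delta\ge\ell$, this is Lemma 4.4, because $r=\delta$, $\mathcal N_E=\mathcal N^\alpha$ and $n/m=16\ell$. If $\delta<\ell$, then $r=\ell$ and $\rho\ge\eta/4$. In that case Lemma 4.4, applied to the constant coefficient $1$ with contrast $1$, gives a subspace on which
$$\mathcal D^\alpha\le\eta\,\mathcal D^1\lesssim\eta\,\mathcal N^1\le\eta\,\mathcal N_E.$$

Let $Y_E$ be the intersection of this subspace with the span of the eigenfunctions retained on $E$. Then
$$\mathcal D^\alpha\lesssim\rho\mu\,s_E\ \text{ on }Y_E,\qquad \sum_E\dim Y_E\ge(M-4m)N=12mN.$$
Color the interfaces with four colors so that interfaces with a common endpoint have different colors. For one color, the dimensions of the $Y_E$ sum to at least $3mN$.

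The patches $\omega_E^r$ of that color have disjoint closures. For these interfaces, take $g_E\in Y_E$, and let $u$ be the sum of the minimizers for $\mathcal D^\alpha(g_E)$. Then
$$\hat a(u)=\sum_E\mathcal D^\alpha(g_E)\lesssim\rho\mu\sum_Es_E(g_E)\le\rho\mu\,s(u).$$
Such functions form a space of dimension at least $3mN$, so Lemma 4.1(iv) gives the required bound. The last assertion of the theorem follows together with Theorem 3.2. ∎

*Proof of Theorem 3.4(a).* Let $d_E(u)=\min_{v\in X_E}b_E(u-v)$. Take $v\in V_0^{\rm thin}$ attaining all these minima, and let $z=u-v$ on the patches and $z=0$ elsewhere. Then $a(v)\le a(u-z)$ and $s(u-v)=s(z)$. By (4.1) and Lemma 4.1(i),
$$\kappa(V_0^{\rm thin})\lesssim1+\max_{u\ne0}\frac{\sum_Ed_E(u)}{\hat a(u)}.\tag{4.5}$$

On $P_E$, split $u$ into its components in $V_E^{ms}$ and $V_E^\circ$. They are $a_E$-orthogonal. Expanding the second in eigenfunctions gives, as in [5],
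$$d_E(u)\le\lambda^{-1}a_E(u).\tag{4.6}$$
Since $\lambda\lesssim1$ by (4.1), this recovers the bound $1/\lambda$.

For the bound $\eta/\sqrt\lambda$, we smooth $u$ before using (4.6). Let $t$ be a power of two with $2\le t\le n$. For $1\le i\le n/t$, put
$$I_i=((i-1)t,it),\qquad F_i=I_i\times(-1,1),\qquad B_i=I_i\times(-1,t-1),\qquad c_i=\bar u_{B_i}.$$
If $E$ ends on $\partial\Omega$, place that end at $x=0$ and take $c_1=0$ instead. In all cases let $c_0=c_1$. Lemma 4.3 gives
$$\|u-c_i\|_{L^2(F_i)}^2\lesssim t\,a_{B_i}(u).$$
For $i\ge2$, apply it also to $B_i'=((i-2)t,it)\times(-1,2t-1)$. Since $|F_i|=2t$, comparing the constants gives $|c_i-c_{i-1}|^2\lesssim a_{B_i'}(u)$.

Let $\tilde u$ be the continuous piecewise linear function of $x$ with $\tilde u(it)=c_i$. It has no jump terms in $a_E$. If $\omega$ is the union of the two subdomains adjacent to $E$, then
$$b_E(u-\tilde u)\lesssim\eta t\,a_\omega(u),\qquad a_E(\tilde u)\lesssim\frac\eta t\,a_\omega(u),$$
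and $a_E(\tilde u)=0$ if $t=n$. Applying (4.6) to $\tilde u$ gives
$$d_E(u)\lesssim\eta\Big(t+\frac1{\lambda t}\Big)a_\omega(u),$$
where the second term is absent if $t=n$. Take $t\asymp\lambda^{-1/2}$ if $\lambda^{-1/2}\le n$, and $t=n$ otherwise. Then (4.5) yields the bound $\eta/\sqrt\lambda$.

Now take $t=\ell$. If $u$ has mean zero on each of the $M$ sets $P_E\cap F_i$, Lemma 4.2 gives $b_E(u)\lesssim\eta\ell^2a_E(u)$. For either way of choosing $M_E$, it follows that
$$\lambda\ge\min_E\lambda_{M+1}^E\gtrsim\frac1{\eta\ell^2}.\tag{4.7}$$
This gives the bound $\eta\ell_*$. Lemma 4.3 on the same squares $B_i$, followed by Lemma 4.1(ii), gives $\kappa(V_0^{\rm pc})\lesssim\eta\ell$.

Finally, divide the middle half of each interface into $2m$ intervals of length $n/(4m)$. On the square of that side length centered on each interval, take the nodal interpolant of the pyramid of height one. These $2mN$ continuous functions are orthogonal in both $\hat a$ and $s$. Each has $\hat a\lesssim\eta$ and $s\gtrsim n/m=\beta\ell$. Lemma 4.1(iv) gives the lower bound for $\kappa^*(m)$. ∎

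## 5. Examples

### 5.1. A hidden channel: proof of Theorem 3.2

The first coefficient has many channels crossing the interfaces. All but one are connected to a highly conductive interior, and the method cannot see which one is not.

Let $p=\ell/16$ and $d=\delta+p$. Divide the middle half of each interface into $2M$ intervals of length $4p$. This gives intervals $I_i$, $1\le i\le2MN$. Let $I_i'$ be the middle half of $I_i$, and define the box and the channel
$$G_i=I_i\times(-d-p,d+p),\qquad C_i=I_i'\times(-d,d).$$
Since $d+p<n/4$, the boxes are disjoint.

Let $\alpha^0=1$ on all the walls $(I_i\setminus I_i')\times(-d,d)$, and $\alpha^0=\eta$ elsewhere. Obtain $\alpha^i$ from $\alpha^0$ by setting the coefficient to $1$ on all of $G_i\setminus C_i$. This closes channel $i$ at both ends. All these coefficients agree on $\Gamma^\delta$, so they give the same form $s$ and the same space $W_0$.

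*The method misses one channel.* Let $u_i$ be the nodal interpolant of
$$\max\{0,\,1-\operatorname{dist}_\infty(\cdot,C_i)/p\}.$$
It is continuous, equals $1$ on $C_i$, and vanishes outside $G_i$. For the coefficient $\alpha^i$,
$$\hat a(u_i)\lesssim(d+p)/p,\qquad s(u_i)\ge4\eta p.$$

The normalized traces of the $u_i$ are $2MN$ orthonormal vectors for $s$. The squared norms of their projections onto $W_0$ sum to at most $\dim W_0\le MN$. Hence, for some $i$,
$$s(\operatorname{tr}u_i-g)\ge\tfrac12s(u_i)\ge2\eta p\qquad\forall g\in W_0.\tag{5.1}$$
Fix this $i$, and take $\alpha=\alpha^i$.

If $v\in V_0$ has data $g$ as in Definition 3.1, then
$$s(\operatorname{tr}v-g)\lesssim\hat a(v).\tag{5.2}$$
This is trivial if $\operatorname{tr}v=g$. If $v=\mathcal Hg$, let $\phi$ have trace $\operatorname{tr}v-g$ and all other nodal values zero. Since $\alpha$ does not jump across $\Gamma$, we have $\hat a(\phi)\lesssim\int\alpha\phi^2\lesssim s(\phi)$. The optimality condition for $\mathcal Hg$ gives $s(\phi)=-\sum_ka_{\Omega_k}(v,\phi)$, and (5.2) follows by the Cauchy–Schwarz inequality.

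By Lemma 4.1(i), some $v\in V_0$ satisfies $\hat a(v)+s(u_i-v)\lesssim\kappa(V_0)\hat a(u_i)$. Together with (5.1) and (5.2), this gives
$$\eta p\lesssim\kappa(V_0)\,(d+p)/p,$$
which is the first bound in (3.3).

*A good coarse space exists.* Let $t=2n/m$, and divide each interface into $m/2$ intervals $I$ of length $t$. Since $d+p+t<n/4$, we have $\alpha=\eta$ on the squares
$$B_I=I\times(d+p,d+p+t).$$
Require that $u$ have mean zero on every $B_I$ and on the square $I_i'\times(-p,p)\subset C_i$. These are $mN/2+1\le mN$ conditions.

By Lemma 4.3, the edges in $I_i'$ contribute $\lesssim p\,\hat a(u)$ to $s(u)$. For any other edge $e\subset\Gamma$, consider the column $Z_e=e\times(-1,d+p+1)$. Its top cell $Q_e$ lies in the bottom row of some $B_I$. Either $e$ lies in a wall and $S_e=1$, or $\alpha=S_e=\eta$ throughout $Z_e$. In both cases Lemma 4.2 gives
$$S_e\int_e(u_+^2+u_-^2)\lesssim(d+p)\,a_{Z_e}(u)+\eta\sup_{Q_e}|u|^2.$$
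Sum over $e$ and apply Lemma 4.3 to the $B_I$. The columns and squares have bounded overlap, so
$$s(u)\lesssim(d+p+t)\,\hat a(u)\lesssim(\delta+\beta\ell)\,\hat a(u).$$
Lemma 4.1(iii) gives the second bound in (3.3).

Dividing the two bounds gives $\mathcal R_\beta\gtrsim\beta^{-1}\eta/(1+\delta/\ell)^2$. The same argument applies with $\eta$ replaced by $1$ and $d$ by $p$, since all the coefficients are then identically $1$. It gives $\kappa(V_0)\gtrsim\ell$ and $\kappa^*(m)\lesssim\beta\ell$. Thus also $\mathcal R_\beta\gtrsim1/\beta$, and so $\mathcal R_\beta\gtrsim\rho/\beta$. ∎

### 5.2. One-sided inclusions: proof of Theorem 3.4(b)

Inclusions on one side of an interface create small patch eigenvalues without making the weights $S_e$ large. We use them to absorb the available eigenfunctions. A short strip with much larger weights is then left unresolved.

Let $\nu$ be the smallest integer with $4^\nu\ge4\eta$, and put
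$$J=8\nu+5,\qquad L=\lfloor c\,\ell_*\rfloor,\qquad \theta=\min\{L,\eta\},\qquad \Lambda=6JL,\qquad t=2\beta\ell.$$
The absolute constant $c\le1$ is chosen below, and we take $\ell_0=\max\{32,1/c\}$. Since $\ell_*\ge\ell$, we have $L\ge1$ and $L\asymp\ell_*$. For $C_0$ large enough, the hypothesis on $M$ gives
$$n\ge m\ge8\Lambda+32t.\tag{5.3}$$

Start with $\alpha=1$ on the cells adjacent to $\Gamma$ and $\alpha=\eta$ elsewhere. Then make two changes at every interface.

1. *Inclusions.* Divide $(n/4,n/2)$ into $2M$ intervals of length $4p$, where now $p=\ell/32$. Over the middle half of each, set $\alpha=\eta$ in the row $0<y<1$.
2. *The strip.* Set $\alpha=1$ in the box $(n/2,n/2+\Lambda)\times(-L-1,L+1)$, except on $F=(n/2,n/2+\Lambda)\times(-1,1)$. Divide $F$ into $2J$ blocks. Each block has three segments of length $L$, with coefficients $\theta,\eta,\theta$ in that order.

By (5.3), the changes at different interfaces do not meet.

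*The retained eigenvalues are small.* For each inclusion, take the trapezoidal function of $x$ that is $1$ over the inclusion and vanishes outside its interval. These $2M$ functions lie in $V_E^\circ$ and are orthogonal in both $a_E$ and $b_E$. Each has $a_E=4/p$ and $b_E\ge2\eta p$. Hence
$$\lambda_{2M}^E\le\frac2{\eta p^2}=\frac{2048}{\eta\ell^2}.\tag{5.4}$$
Fix an interface with $M_E\le M$. Then $\lambda\le\lambda_{2M}^E$, and (4.7) gives $\lambda\asymp1/(\eta\ell^2)$.

Write $\|\cdot\|$ for the $b_E$-norm, and extend functions on $F$ by zero. Let $A$ represent $a_E$ on $V_E^\circ$, and let $A_F$ represent $a_F$ on the functions on $F$, both with respect to $b_E$. Let $\Pi$ be the $b_E$-orthogonal projection onto the retained eigenfunctions.

Group the blocks into $J$ adjacent pairs. If $f$ has mean zero on each pair, Lemma 4.2 gives
$$\|f\|^2\lesssim\frac{\eta L^2}\theta\,a_F(f),\qquad \frac{\eta L^2}\theta=\max\{\eta L,L^2\}\le c\,\eta\ell^2.$$
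So, for $c$ small enough, $A_F$ has at most $J$ eigenvalues below $\sigma:=4096/(\eta\ell^2)$. By (5.4), all retained eigenvalues of $A$ are at most $\sigma/2$.

*Construction of a test function.* For each block, let $\varphi_i(x)$ be the trapezoid that is $1$ on its middle segment and vanishes outside the block. Let $\zeta(y)$ be $1$ for $|y|\le1$, decrease linearly to $0$ at $|y|=L+1$, and vanish beyond. The nodal interpolant of $\varphi_i\zeta$ has energy $\lesssim1+\theta/L\lesssim1$ and squared $b_E$-norm at least $2\eta L$.

These $2J$ interpolants are orthogonal in both forms. Every $u$ in their span therefore satisfies
$$\|f\|^2\gtrsim\eta L\,\hat a(u),\qquad f=u|_{P_E},\tag{5.5}$$
and $f$ is supported in $F$. Impose the following linear conditions in turn.

- The function $f$ is orthogonal to the eigenfunctions of $A_F$ with eigenvalue below $\sigma$. This is at most $J$ conditions. We can then define $f_j=A_F^{-j}f$ in the span of the remaining eigenfunctions.
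- Each of $f_1,\dots,f_\nu$ vanishes on the four mesh edges at the two ends of $F$. This is at most $8\nu$ conditions.
- The function $f-\Pi f$ is $b_E$-orthogonal to $V_E^{ms}$. This is at most four conditions.

Since $J+8\nu+4<2J$, some $u\ne0$ satisfies them all.

By the second condition, $f_j$ has no jump at the ends of $F$. Thus $a_E(f_j,\cdot)=a_F(f_j,\cdot)$, and $Af_j=f_{j-1}$ for $1\le j\le\nu$. Consequently $f=A^\nu f_\nu$, and
$$\|\Pi f\|\le(\sigma/2)^\nu\|f_\nu\|\le2^{-\nu}\|f\|\le\frac{\|f\|}{2\sqrt\eta}.\tag{5.6}$$

*The coarse space cannot approximate it.* Let $v\in V_0^{\rm thin}$ and $z=u-v$. The function $f-\Pi f$ is $b_E$-orthogonal to $X_E$. By (5.6) and $\alpha\le\eta$,
$$\tfrac34\|f\|^2\le b_E(f-\Pi f,f)=b_E(f-\Pi f,z)\le\|f\|\Big[\Big(\int_F\alpha z^2\Big)^{1/2}+\Big(\int_{P_E}z^2\Big)^{1/2}\Big].$$

If a cell $Q$ with coefficient $\alpha_Q$ has a side $e\subset E$, Lemma 4.2 gives
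$$\int_Qz^2\lesssim\int_e(z|_Q)^2+\alpha_Q^{-1}a_Q(z).$$
We have $S_e=\alpha_Q$ for $Q\subset F$, and $S_e\ge1$ on all of $E$. Both integrals in the bracket are therefore $\lesssim\hat a(z)+s(z)$. With (5.5), this yields
$$\hat a(z)+s(z)\gtrsim\|f\|^2\gtrsim\eta L\,\hat a(u).$$
Lemma 4.1(i) gives $\kappa(V_0^{\rm thin})\gtrsim\eta\ell_*$.

*A good coarse space exists.* Divide each interface into $m/2$ intervals of length $t$. Call an interval *exceptional* if it is the first, is the last, or meets $(n/2,n/2+\Lambda)$. The exceptional intervals have total length at most $\Lambda+4t$.

Require $\operatorname{tr}u=0$ on the exceptional intervals. For every other interval $I$, require $u$ to have mean zero on $B_I=I\times(1,t+1)$. By (5.3), $\alpha=\eta$ on these squares, and the number of conditions per interface is at most
$$4(\Lambda+4t)+m/2\le m.$$

Let $e$ be an edge in an interval that is not exceptional. The cell below $e$ has coefficient $1$, so $S_e\le2$. Put $Z_e=e\times(-1,2)$ and $Q_e=e\times(1,2)$. Lemma 4.2 gives
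$$S_e\int_e(u_+^2+u_-^2)\lesssim a_{Z_e}(u)+\sup_{Q_e}|u|^2.$$
Sum over $e$ and apply Lemma 4.3 to the $B_I$ with $\alpha_0=\eta$. This gives $s(u)\lesssim(1+t/\eta)\hat a(u)$, and Lemma 4.1(iii) yields $\kappa^*(m)\lesssim1+\beta\ell/\eta$.

The reverse inequalities are in part (a), so (b) is proved. Finally,
$$\frac{\eta\ell_*}{1+\beta\ell/\eta}\le\frac{\eta^{5/2}}\beta,$$
and the two sides are of the same order when $\ell\ge\eta$. This gives the last assertions of Theorem 3.4. ∎
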